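# Sharp tail limits for total time on test inference beyond increasing odds rate distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The increasing odds rate (IOR) class arises when the benchmark of the convex transform order is moved from the exponential to the log-logistic distribution. We determine how much further the benchmark can be moved before the total time on test estimator and tests of Lando, Arab and Oliveira break down. For every benchmark with a continuous positive density and a decreasing odds rate, one explicit sequence gives necessary and sufficient conditions for weak consistency, for strong consistency, and for each polynomial rate of the mean squared error. These conditions yield sharp limits on the tails that the method can accommodate. In particular, the estimator retains the $1/n$ rate of the empirical distribution function only if all tails in the class are at most log-logistic, up to logarithmic factors. At the log-logistic distribution itself, the IOR estimator has a larger asymptotic mean squared error than the empirical distribution function at every quantile of order above $1/3$.

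**Keywords:** convex transform order; heavy tails; isotonic estimation; lower bound; odds

## 1. Introduction

A shape constraint on a cumulative distribution function (CDF) $F$ is easier to justify when it defines a large family. At the same time, an estimator that enforces the constraint should not be much less accurate than the empirical CDF $\mathbb F_n$. It is therefore natural to ask how large the family can be made before a given method of estimation stops working.

Many ageing constraints require the convexity of $G^{-1}\circ F$, for a known benchmark $G$. The exponential benchmark gives the increasing hazard rate class, whose estimation was studied by Grenander (1956), Marshall and Proschan (1965) and Wang (1986), among others. For a general $G$, Barlow and van Zwet (1970) introduced isotonic estimators based on a generalized total time on test (TTT) transform, and gave sufficient conditions for strong consistency.

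More recently, Lando et al. (2022) proposed the log-logistic benchmark $L(x)=x/(1+x)$, denoted LL(1). It generates the *increasing odds rate* (IOR) class, which admits heavy tails. Lando et al. (2024) used the corresponding TTT transform to construct a strongly uniformly consistent estimator $\widetilde{\mathbb F}_n$ and two consistent tests. Their construction makes sense for heavier benchmarks, which generate still larger classes. Tests with a general benchmark are considered by Lando et al. (2023) and by Lando and Benjrada (2025); the latter allow infinite means, but use different statistics and a different null hypothesis. We are not aware of earlier necessary and sufficient conditions for the TTT method with such benchmarks.

The objective of this paper is to find these conditions. Let $G$ have a continuous positive density $g$ on $[0,\infty)$ and a decreasing odds rate, so that its class $\mathcal F_G$ contains the IOR class. No regular variation is assumed. We show that the method is governed by the sequence

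$$
\pi_n=n\left\{1-G\left(\frac1{g\circ G^{-1}(1-1/n)}\right)\right\},\tag{1}
$$

as summarised below.

| Property of $\widetilde{\mathbb F}_n$ over $\mathcal F_G$ | Holds if and only if | Implied bound on $1-F(x)$, for $F\in\mathcal F_G$ and large $x$ |
|---|---|---|
| Mean squared uniform error $O(n^{-a})$, $0<a\le1$ | $\pi_n=O(n^{-a})$ | $x^{-a}(\log x)^\kappa$, for some $\kappa$ |
| Strong uniform consistency | $\sum_n\pi_n/n<\infty$ | $\exp(-c\sqrt{\log x\log\log x})$, for every $c<1$ |
| Uniform consistency in probability | $\pi_n\to0$ | $\exp(-c\sqrt{\log x})$, for every $c$ |

For instance, a Pareto benchmark with tail index $a\le1$ gives a risk of exact order $n^{-a}$. Thus the IOR estimator attains the rate $1/n$ uniformly over its class, and no heavier Pareto benchmark preserves this rate. These limits belong to the TTT construction, and are not minimax bounds: a minimum Kolmogorov distance estimator (Wolfowitz, 1957) has risk $O(1/n)$ over any class, by the triangle inequality.

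Section 2 introduces the benchmarks. In Section 3 we prove the results in the table, give examples showing that the tail bounds are sharp, and study the critical LL(1) case. In Section 4 we show that the two tests are consistent at all levels if and only if $\pi_n\to0$. We also show that a stochastic ordering of the Kolmogorov–Smirnov statistic, left open by Lando et al. (2024), fails for every $n\ge2$, although our example concerns only significance levels close to one.

## 2. Extensions of the IOR property

Monotonicity is always meant in the weak sense. We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\overline F=1-F$. The letter $C$ denotes positive constants, depending only on $G$, which may change from line to line. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$.

A *benchmark* is a CDF $G$ with $G(0)=0$, whose density $g$ is continuous and positive on $[0,\infty)$, and whose odds rate $g/\overline G^{\,2}$ is decreasing. We denote by $\mathcal F_G$ the family of absolutely continuous CDFs $F$ on $[0,\infty)$ such that $G^{-1}\circ F$ is convex, with $G^{-1}(0)=0$ and $G^{-1}(1)=\infty$. The IOR class is $\mathcal F_L$, and the condition on the odds rate says exactly that $\mathcal F_G\supseteq\mathcal F_L$.

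It is convenient to describe $G$ through the following functions of $y\ge1$:

$$
U(y)=G^{-1}\left(1-\tfrac1y\right),\quad m=U',\quad d(y)=y^2m(y),\quad b=U^{-1}\circ d,\quad \pi(y)=\frac y{b(y)}.
$$

Since $U(y)=G^{-1}\circ L(y-1)$, the function $U$ is convex, with $U(1)=0$. In particular, $U(y)/y$ is increasing. The function $m$ is positive, continuous and increasing, and every such function defines a benchmark. The TTT weight $w=g\circ G^{-1}$ is decreasing and satisfies $w(1-1/y)=1/d(y)$, so that $\pi(n)$ is the quantity $\pi_n$ in (1). For the LL(1), we have $m=1$, $w(u)=(1-u)^2$ and $\pi_n=n/(n^2+1)$.

Convexity gives $U(y)\le d(y)\le U(y+y^2)$, and $b$ is increasing. Hence

$$
\frac1{2y}\le\pi(y)\le1,\qquad \pi(y')\le2\pi(y)\quad\text{for }y\le y'\le2y.\tag{2}
$$

Moreover, $m(v)\le U(2v)/v\le2U(b(y))/b(y)$ whenever $2v\le b(y)$. That is,

$$
m(v)\le2y\pi(y)\,m(y)\qquad\text{for }1\le v\le b(y)/2.\tag{3}
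$$

This inequality will take the place of regularity assumptions on the tail of $G$.

## 3. The constrained estimator

Given an ordered sample $0=X_{(0)}<X_{(1)}<\dots<X_{(n)}$, let $T_n^{-1}$ be the linear interpolator of the points $(k/n,t_k)$, where

$$
t_k=\sum_{j=1}^k w\left(\tfrac{j-1}n\right)(X_{(j)}-X_{(j-1)}),\qquad k=0,\dots,n.
$$

Let $s_j$ be the slope, on $(\frac{j-1}n,\frac jn)$, of the least concave majorant (LCM) of $T_n^{-1}$. Set $\widetilde\lambda_n=1/s_j$ on $[X_{(j-1)},X_{(j)})$, and

$$
\widetilde\Lambda_n(x)=\int_0^x\widetilde\lambda_n(t)\,dt,\qquad \widetilde{\mathbb F}_n(x)=G\circ\widetilde\Lambda_n(x),\qquad 0\le x<X_{(n)},
$$

with $\widetilde{\mathbb F}_n=1$ on $[X_{(n)},\infty)$. The greatest convex minorant of $T_n$ is the inverse of the LCM above, so its value at $t_k$ is

$$
u_k=\sum_{j=1}^k\frac{t_j-t_{j-1}}{s_j}\le\frac kn .
$$

We also define

$$
\mathrm{KT}_n=\max_k\left(\tfrac kn-u_k\right),\qquad \mathrm{KS}_n=\|\widetilde{\mathbb F}_n-\mathbb F_n\|.
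$$

For $G=L$, these are exactly the estimator and the two test statistics of Lando et al. (2024).

We begin with some deterministic bounds. Part 3 is the monotonicity argument of Tenga and Santner (1984) and Lando et al. (2024), which we include for completeness.

**Lemma 1.** *For every benchmark and every sample as above:*

1. $\mathrm{KS}_n\le\mathrm{KT}_n+1/n$;
2. $\mathrm{KT}_n\le2\max_k|t_k-k/n|$;
3. $\mathrm{KT}_n$ *does not increase if the increments $t_j-t_{j-1}$ are multiplied by a positive decreasing sequence;*
4. $\widetilde\Lambda_n(x)\le x\,d(n)/(X_{(n)}-x)$, *for* $0\le x<X_{(n)}$.

*Proof.* Write $K=\mathrm{KT}_n$ and $Q=G^{-1}$, so that $Q'=1/w$ is increasing. Let

$$
\ell_k=\int_0^{X_{(k)}}\widetilde\lambda_n(t)\,dt=\sum_{j=1}^kQ'\left(\tfrac{j-1}n\right)(u_j-u_{j-1}).
$$

For $u\in[u_{j-1},u_j]$ we have $u-\frac1n\le\frac{j-1}n\le u+K$. Comparing the sum with an integral, we find $\ell_k\ge Q((u_k-\frac1n)_+)$, and also $\ell_k\le Q(u_k+K)$ if $u_k+K<1$. In all cases,

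$$
\tfrac{k-1}n-K\le G(\ell_k)\le\tfrac kn+K.
$$

On $[X_{(k)},X_{(k+1)})$ we have $\mathbb F_n=k/n$ and $G(\ell_k)\le\widetilde{\mathbb F}_n\le G(\ell_{k+1})$, which proves part 1.

If $\Delta=\max_k|t_k-k/n|$, the line $t\mapsto t-\Delta$ lies below $T_n$. Thus $u_k\ge t_k-\Delta\ge k/n-2\Delta$, proving part 2.

A greatest convex minorant is a minimum of chords, so

$$
\mathrm{KT}_n=\max_{0\le i\le k\le l\le n,\ i<l}\left(\frac{k-i}n-\frac{l-i}n\,\frac{t_k-t_i}{t_l-t_i}\right).\tag{4}
$$

Multiplying the increments by a decreasing sequence increases each ratio $(t_k-t_i)/(t_l-t_i)$, which gives part 3.

Finally, let $X_{(j-1)}\le x<X_{(j)}$, and let $i/n\le(j-1)/n$ be the left endpoint of the linear piece of the LCM with slope $s_j$. The LCM touches $T_n^{-1}$ at $i/n$, and all its later slopes are at most $s_j$. Therefore

$$
s_j\ge\frac{t_n-t_i}{1-i/n}\ge\frac{X_{(n)}-x}{d(n)},\tag{5}
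$$

because all weights are at least $1/d(n)$. Since $\widetilde\Lambda_n(x)\le x/s_j$, part 4 follows. $\square$

From now on, let $Y_1,Y_2,\dots$ be independent, with $P(Y_i>y)=1/y$ for $y\ge1$. The variables $U(Y_i)$ form a sample from $G$, and we denote by $\Delta_n$ the value of $\max_k|t_k-k/n|$ for this sample.

A sample from $F\in\mathcal F_G$ is obtained by applying to $U(Y_i)$ the concave map $\tau=F^{-1}\circ G$, where $\tau(0)=0$. This multiplies the spacings by a positive decreasing sequence. By Lemma 1, the resulting sample satisfies

$$
\mathrm{KT}_n\le2\Delta_n,\qquad \|\widetilde{\mathbb F}_n-F\|\le\|\mathbb F_n-F\|+\tfrac1n+2\min(1,\Delta_n).\tag{6}
$$

To control $\Delta_n$, let $S_n(y)=\frac1n\sum_{i\le n}\mathbf 1_{Y_i>y}$. For $1\le y<Y_{(n)}$, write $z=z(y)=1/S_n(y)\in[1,n]$. Then $t_k=\int_1^{Y_{(k)}}m(y)/d(z)\,dy$. Comparing this with $\int_1^{Y_{(k)}}y^{-2}dy$, and using $k/n=1-S_n(Y_{(k)})$, we obtain, for $1\le N<Y_{(n)}$,

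$$
\Delta_n\le\sup_{y\ge1}\left|S_n(y)-\tfrac1y\right|+\frac1N+I_n(N)+J_n(N),\tag{7}
$$

where

$$
I_n(N)=\int_1^N\left|\frac{m(y)}{z^2m(z)}-\frac1{y^2}\right|dy,\qquad J_n(N)=\int_N^{Y_{(n)}}\frac{m(y)}{z^2m(z)}\,dy.
$$

### 3.1. Strong consistency

Strong consistency is decided by a series. Criteria of this type, driven by the largest observation, go back to Feller (1946) for sums; see also Mason (1982) for linear functions of order statistics.

**Theorem 2.** *Let $G$ be a benchmark.*

1. *If $\sum_n\pi_n/n<\infty$, then $\|\widetilde{\mathbb F}_n-F\|\to0$ almost surely, for every $F\in\mathcal F_G$.*
2. *If $\sum_n\pi_n/n=\infty$ and $F=G$, then, almost surely, $\liminf_n\widetilde{\mathbb F}_n(x)=0$ for every $x>0$.*

*Proof.* The series equals $\sum_n1/b(n)$. If it diverges, the second Borel–Cantelli lemma gives $\limsup_nY_n/b(n)=\infty$ almost surely. Since $U(y)/y$ is increasing and $d=U\circ b$, we get $\limsup_nX_{(n)}/d(n)=\infty$. The second claim then follows from part 4 of Lemma 1.

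Suppose that the series converges. By (6), it suffices to prove that $\Delta_n\to0$ almost surely. For fixed $N$, the Glivenko–Cantelli theorem and the continuity of $m$ show that the first term in (7) and $I_n(N)$ tend to zero.

Consider $J_n(N)$. The first Borel–Cantelli lemma gives $Y_n/b(n)\to0$, and hence $Y_{(n)}/b(n)\to0$, because $b$ increases to infinity. For large $n$, the contribution of the interval $[Y_{(n-1)},Y_{(n)})$ is therefore at most $U(Y_{(n)})/d(n)\le Y_{(n)}/b(n)$, which tends to zero.

For the remaining part, let $M_i$ be the supremum of the $r$-th largest value among $Y_1,\dots,Y_n$, taken over all pairs $(r,n)$ with $2\le r\le n<2^{i+1}r$. For $y\ge e2^{i+2}$,

$$
P(M_i>y)\le\sum_{r\ge2}\binom{2^{i+1}r}{r}y^{-r}\le\sum_{r\ge2}\left(\frac{e2^{i+1}}y\right)^r\le2\left(\frac{e2^{i+1}}y\right)^2.
$$

Thus $\mathbb EM_i\le C2^i$. By Cauchy condensation, $\sum_i2^i/b(2^i)<\infty$, so $\sum_iM_i/b(2^i)<\infty$ almost surely.

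If $y<Y_{(n-1)}$ and $2^i\le z(y)<2^{i+1}$, then taking $r=nS_n(y)$ shows that $y<M_i$. These values of $y$ contribute at most $U(M_i)/d(2^i)$ to $J_n(N)$. For large $i$, this is at most $M_i/b(2^i)$. Finally, for each integer $h\ge0$, we eventually have $z\ge2^h$ on $[2^{h+1},Y_{(n)})$. Consequently, almost surely, for all large $h$,

$$
\limsup_n\Delta_n\le2^{-h-1}+\sum_{i\ge h}\frac{M_i}{b(2^i)}.
$$

Letting $h\to\infty$ completes the proof. $\square$

### 3.2. Mean squared error

Define the maximal risk

$$
R_n=\sup_{F\in\mathcal F_G}\mathbb E\|\widetilde{\mathbb F}_n-F\|^2.
$$

For comparison, the inequality $P(\|\mathbb F_n-F\|>t)\le2e^{-2nt^2}$ (Massart, 1990) gives $\mathbb E\|\mathbb F_n-F\|^2\le1/n$.

**Theorem 3.** *Let $G$ be a benchmark.*

1. *If $F=G$ and $0<x\le d(n)$, then $P\big(\widetilde{\mathbb F}_n(x)\le G(x/2)\big)\ge\pi_n/4$. In particular,*
$$R_n\ge\tfrac14\big(G(x)-G(x/2)\big)^2\,\pi_n.$$
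2. *If $\pi_n\to0$, then*
$$R_n\le\frac Cn\max_{k\le n}k\pi_k .$$

*Consequently, $\widetilde{\mathbb F}_n$ is uniformly consistent in probability for every $F\in\mathcal F_G$ if and only if $\pi_n\to0$. For each $a\in(0,1]$, we have $R_n=O(n^{-a})$ if and only if $\pi_n=O(n^{-a})$.*

*Proof.* If $Y_{(n)}\ge3b(n)$, then $X_{(n)}\ge3d(n)$, and Lemma 1 gives $\widetilde\Lambda_n(x)\le x/2$. This event has probability at least $1-e^{-\pi_n/3}\ge\pi_n/4$, since $\pi_n\le1$. This proves part 1.

For part 2, let $n\ge2$ and put

$$
A=\sup_{1\le y\le n}y\pi(y),\qquad \epsilon=\sqrt{A/n},\qquad N=n\epsilon.
$$

By (2), we have $\frac12\le A\le n$ and $A\le4\max_{k\le n}k\pi_k$. Hence $1\le N\le n$ and $1/N\le2\epsilon$. In view of (6), it suffices to show that

$$
\mathbb E\min(1,\Delta_n)^2\le C\epsilon^2.\tag{8}
$$

The process $\xi(y)=yS_n(y)-1$ is a martingale in $y$, because $P(Y_1>y'\mid Y_1>y)=y/y'$ for $y'\ge y$. The binomial moment formulas give $\mathbb E\xi(y)^2\le y/n$ and, for $y\le n$, $\mathbb E\xi(y)^4\le4(y/n)^2$. By Doob's inequality, the event

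$$
\Omega=\left\{\sup_{1\le y\le N}|\xi(y)|\le\tfrac12\right\}
$$

has probability at least $1-64\epsilon^2$. On $\Omega$ we have $N<Y_{(n)}$, so (7) applies. Its first two terms have $L^2$ norm at most $C\epsilon$, and it remains to bound $I_n(N)$ and $J_n(N)$ on $\Omega$.

*The term $I_n(N)$.* Extend $m$ by setting $m(v)=m(1)$ for $v<1$. We claim that

$$
m(4c)\le C\min(c,A)\,m(c/2),\qquad1\le c\le n.\tag{9}
$$

Indeed, $\pi(y)\to0$ by (2), so $4c\le b(c/2)/2$ for all $c$ above some $c_0\ge2$. For these $c$, (9) follows from (3). For $c\le c_0$, it follows from $m(4c)/m(c/2)\le m(4c_0)/m(1)$ and $A\ge\frac12$.

Fix $c=2^i\le N$, let $B_i=[c,2c]\cap[1,N]$, and put $\delta_i=\sup_{B_i}|\xi|$ and $h=4c\delta_i$. Since $z=y/(1+\xi(y))$, on $\Omega$ we have, for $y\in B_i$,

$$
z\ge c/2,\qquad|z-y|\le h\le2c,\qquad|z^{-2}-y^{-2}|\le3\delta_i/y^2.
$$

The monotonicity of $m$ gives

$$
\int_{B_i}|m(y)-m(z)|\,dy\le\int_c^{2c}\big(m(y+h)-m(y-h)\big)\,dy\le2h\,m(4c).
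$$

By (9), the contribution of $B_i$ to $I_n(N)$ is therefore at most

$$
\frac{8c\delta_i\,m(4c)}{(c/2)^2\,m(c/2)}+\frac{3\delta_i}c\le C\delta_i\min(1,A/c).
$$

Doob's inequality yields $\mathbb E\delta_i^2\le8c/n$. Summing over $i$,

$$
\|I_n(N)\mathbf 1_\Omega\|_2\le C\sum_{i\ge0}\sqrt{2^i/n}\,\min(1,A2^{-i})\le C\epsilon.
$$

*The term $J_n(N)$.* Let

$$
H=NS_n(N)^2+\int_N^\infty S_n(y)^2\,dy.
$$

Since $S_n$ is decreasing, $yS_n(y)^2\le H$ for all $y\ge N$. Suppose that $2AH\le1$. Then, for $N\le y<Y_{(n)}$,

$$
y\le Hz^2\le\frac{z^2}{2A}\le\frac{b(z)}2.
$$

So (3) gives $m(y)\le2A\,m(z)$, and hence $J_n(N)\le2AH$. It follows that, whatever the value of $H$,

$$
\min(1,J_n(N))\le\min(1,2AH).
$$

Write $H=H_1+H_2$, where $H_2=\int_n^\infty S_n(y)^2dy$. For $y\le n$, the fourth moment bound gives $\|S_n(y)^2\|_2\le C/y^2$. By Minkowski's inequality, $\|AH_1\|_2\le CA/N=C\epsilon$.

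Next, let $\nu=nS_n(n)$, which is binomial with parameters $n$ and $1/n$. Then $H_2\le\nu^2Y_{(n)}/n^2$. Given $\nu$, the observations exceeding $n$ are $\nu$ independent variables distributed as $nY_1$. Since $\mathbb E\min(1,tY_1)^2\le2t$ for all $t\ge0$, summing over these observations gives

$$
\mathbb E\min(1,2AH_2)^2\le\frac{4A}n\,\mathbb E\nu^3\le20\epsilon^2.
$$

This proves (8), and thus part 2.

The final equivalences follow because $n^{-1}\max_{k\le n}k\pi_k$ tends to zero when $\pi_n$ does, and is $O(n^{-a})$ when $\pi_n$ is. $\square$

Discarding a fixed number $r$ of the largest observations does not remove the need for $\pi_n\to0$. If the LCM is computed only on $[0,1-r/n]$, part 4 of Lemma 1 holds with $X_{(n-r)}$ in place of $X_{(n)}$, by the same proof. Moreover, $P(Y_{(n-r)}\ge3b(n))$ tends to zero only if $\pi_n$ does.

### 3.3. Admissible tails

We now turn these criteria into restrictions on the model. The next result shows that, however the benchmark is chosen, certain tails cannot be included without losing the corresponding property of the estimator.

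**Theorem 4.** *Let $G$ be a benchmark and let $F\in\mathcal F_G$. The following statements hold as $x\to\infty$.*

1. *If $R_n=O(n^{-a})$, with $0<a\le1$, then $\overline F(x)=O(x^{-a}(\log x)^\kappa)$ for some $\kappa$.*
2. *If $\widetilde{\mathbb F}_n$ is strongly uniformly consistent on $\mathcal F_G$, then*
$$\liminf\frac{-\log\overline F(x)}{\sqrt{\log x\,\log\log x}}\ge1.$$
3. *If $\widetilde{\mathbb F}_n$ is uniformly consistent in probability on $\mathcal F_G$, then $-\log\overline F(x)/\sqrt{\log x}\to\infty$.*

*Proof.* By concavity, $\tau(x)\le\tau(1)x$ for $x\ge1$. Thus $\overline F(x)\le\overline G(x/\tau(1))$ for large $x$, and we may take $F=G$. Put

$$
\phi(v)=\log U(e^v),\qquad\rho(v)=-\log\big(2\pi(e^v/2)\big),
$$

so that $v=-\log\overline G(x)$ is equivalent to $\phi(v)=\log x$. The inequality $U(b(y))=y^2m(y)\le yU(2y)$, applied with $2y=e^v$, gives

$$
\phi(v+\rho(v))\le\phi(v)+v,\qquad v\ge\log2.\tag{10}
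$$

In case 1, Theorem 3 and (2) give $\rho(v)\ge av-C$. By (10), the function $\chi(v)=\phi(v)-v/a$ satisfies $\chi((1+a)v-C)\le\chi(v)+C/a$ for large $v$. Every large $v$ is reached from a fixed compact interval by $O(\log v)$ iterations of the map $v\mapsto(1+a)v-C$. Hence $\phi(v)\le v/a+O(\log v)$, that is, $\overline G(x)\le x^{-a}v^\kappa$ for some $\kappa>0$ and all large $x$. Since $U(y)\ge m(1)(y-1)$, we have $v=O(\log x)$, and the claim follows.

In case 3, Theorem 3 and (2) give $\rho(v)\to\infty$. For every $K>0$, we then have $\phi(v+K)\le\phi(v)+v$ for large $v$. Therefore $\limsup\phi(v)/v^2\le1/(2K)$. Thus $\phi(v)=o(v^2)$, as required.

In case 2, Theorem 2 gives $\sum_i\pi(2^i)<\infty$. Choose $v_0$ such that $\rho\ge1$ on $[v_0,\infty)$, and set $v_{j+1}=v_j+\rho(v_j)$. The numbers $e^{v_j}/2$ lie in distinct dyadic intervals, so $\sum_je^{-\rho(v_j)}<\infty$ by (2). Moreover, (10) gives

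$$
\phi(v)\le\phi(v_0)+\sum_{j:\,v_j<v}v_j.
$$

Fix $\eta\in(0,1)$. Only $O(v^\eta)$ indices satisfy $\rho(v_j)<\eta\log v$, and they contribute $O(v^{1+\eta})$ to this sum. The other points $v_j$ are at least $\eta\log v$ apart, so they contribute at most $v+v^2/(2\eta\log v)$. Letting $\eta\to1$, we obtain

$$
\phi(v)\le(1+o(1))\frac{v^2}{2\log v}.
$$

Hence $\phi(v)\log\phi(v)\le(1+o(1))v^2$, which is the claim. $\square$

The following examples show that these bounds are sharp.

*(i) Power tails.* For $0<a\le1$ and $\kappa\ge0$, let

$$
m(y)=a^{-1}y^{1/a-1}(1+\log y)^{\kappa/a}.
$$

Then $U(y)\sim y^{1/a}(\log y)^{\kappa/a}$, so that $\overline G(x)\asymp x^{-a}(\log x)^\kappa$ and $b(y)\asymp y^{1+a}$. By Theorem 3, $R_n\asymp n^{-a}$. Every $\kappa\ge0$ can therefore occur in part 1. For $\kappa=0$ we obtain the Pareto benchmark $\overline G(x)=(1+x)^{-a}$, and $a=1$ gives the LL(1).

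*(ii) Slowly varying tails.* For large $x$, let $\overline G(x)=\exp(-\psi(\log x))$, where $\psi(t)=\sqrt{t\,h(t)}$ and $h$ is one of the functions listed below. The function $1/\overline G$ is eventually concave, and its tangents eventually have intercept greater than $1$. It can thus be continued to a continuously differentiable concave function on $[0,\infty)$ with value $1$ at the origin, which defines a benchmark.

If $\psi(t)=\log n$, then $\log d(n)=t+\psi(t)-\log\psi'(t)$. Since $\psi'\log\psi'\to0$ and $\psi^2\psi''\to0$, Taylor's formula gives

$$
\log\pi_n=-\psi(t)\psi'(t)+o(1)=-\tfrac12\big(h(t)+th'(t)\big)+o(1).
$$

- If $h(t)=c^2\log t$, then $\pi_n\asymp(\log\log n)^{c^2/2}(\log n)^{-c^2}$. The estimator is consistent in probability for every $c>0$, and strongly consistent exactly when $c>1$. So the constant $1$ in part 2 is optimal.
- If $h$ is any iterated logarithm, then $\pi_n\to0$. So the divergence in part 3 can be slower than any prescribed iterated logarithm.
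- If $h=c^2$ is constant, then $\pi_n\to e^{-c^2/2}$, and the estimator is inconsistent for every $c>0$.

### 3.4. The log-logistic case

The LL(1) lies on the boundary found in part 1 of Theorem 4. Here the event used in Theorem 3 has probability of order $1/n$. It does not change the rate, but it does contribute to the leading term of the mean squared error (MSE).

**Theorem 5.** *Let $F=G=L$, fix $x>0$, and put $p=L(x)$. Then*

$$
\liminf_{n\to\infty}\frac{\mathrm{MSE}(\widetilde{\mathbb F}_n(x))}{\mathrm{MSE}(\mathbb F_n(x))}\ge3p(1-p)+p.
$$

*The right side exceeds $1$ for every $p\in(\frac13,1)$, and equals $\frac43$ at $p=\frac23$.*

*Proof.* Write $q=1-p$ and $e_n=\widetilde{\mathbb F}_n-L$. Fix $M,\eta>0$ and let $B=\{Y_{(n)}>\eta n^2\}$, so that $P(B)\to0$. We use the inequality

$$
ne_n(x)^2\ge\min(ne_n(x)^2,M)+ne_n(x)^2\mathbf 1_B-M\mathbf 1_B.\tag{11}
$$

Consider the first term. The scale family $L(\cdot/\sigma)$ is differentiable in quadratic mean. At $\sigma=1$, its score is $2L-1$, its information is $1/3$, and the derivative of $L(x/\sigma)$ is $-pq$. By scale equivariance, the estimation error at $x$ under $L(\cdot/\sigma)$ is distributed as $e_n(x/\sigma)$ under $L$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) therefore states that

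$$
\sup_{\mathcal I}\liminf_n\max_{h\in\mathcal I}\mathbb E\min\left(n\,e_n\Big(\frac x{1+h/\sqrt n}\Big)^2,M\right)\ge\mathbb E\min(Z^2,M),
$$

where $\mathcal I$ ranges over the finite subsets of $\mathbb R$, and $Z\sim N(0,3p^2q^2)$.

By Theorem 2, the convex functions $\widetilde\Lambda_n$ converge almost surely to the identity. Hence $\widetilde\lambda_n\to1$, and the right derivative of $e_n$ tends to zero, uniformly near $x$. For each $h$, it follows that $e_n(x/(1+h/\sqrt n))-e_n(x)=o(n^{-1/2})$ almost surely. The loss is bounded and Lipschitz, so

$$
\liminf_n\mathbb E\min(ne_n(x)^2,M)\ge\mathbb E\min(Z^2,M).
$$

For the second term in (11), symmetry and the substitution $Y_n=\theta n^2$ give

$$
n\,\mathbb E\big[e_n(x)^2\mathbf 1_B\big]=\int_\eta^\infty\mathbb E\big[e_n(x)^2\,\mathbf 1_{Y_n=Y_{(n)}}\,\big|\,Y_n=\theta n^2\big]\,\frac{d\theta}{\theta^2}.
$$

Fix $\theta$ and consider the sample generated by $Y_1,\dots,Y_{n-1},\theta n^2$. Almost surely $\max_{i<n}Y_i=o(n^2)$, so the last value is eventually the largest, and $t_n-t_{n-1}\to\theta$. By the Glivenko–Cantelli theorem, $T_n^{-1}(u)\to u$ uniformly on compact subsets of $[0,1)$. Thus $\liminf_nt_n\ge1+\theta$.

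The index $j$ in (5) satisfies $j/n\to p$, and the first inequality there yields

$$
\liminf_ns_j\ge\min_{0\le u\le p}\frac{1+\theta-u}{1-u}=1+\theta.
$$

Therefore

$$
\limsup_ne_n(x)\le L\left(\frac x{1+\theta}\right)-p=-\frac{p\theta}{1+x+\theta}.
$$

Fatou's lemma now gives

$$
\liminf_nn\,\mathbb E\big[e_n(x)^2\mathbf 1_B\big]\ge\int_\eta^\infty\frac{p^2\,d\theta}{(1+x+\theta)^2}=\frac{p^2}{1+x+\eta}.
$$

Take expectations in (11), and let first $n\to\infty$, then $M\to\infty$ and $\eta\to0$. We obtain $\liminf_nn\,\mathbb Ee_n(x)^2\ge3p^2q^2+p^2q$. Since $\mathrm{MSE}(\mathbb F_n(x))=pq/n$, the result follows. $\square$

In their LL(1) simulations, with $n\le100$, Lando et al. (2024) observed a loss near the median and a gain in the tails. Theorem 5 confirms the loss asymptotically. It also shows that the gain at a fixed upper quantile cannot persist as $n$ grows.

## 4. Tests for the convex-ordered null hypothesis

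Consider $\mathcal H_0:F\in\mathcal F_G$ against $\mathcal H_1:F\notin\mathcal F_G$, where $F$ is absolutely continuous on $[0,\infty)$. Each test rejects when its statistic, $\mathrm{KT}_n$ or $\mathrm{KS}_n$, exceeds its $(1-\alpha)$-quantile under $G$. By part 3 of Lemma 1, the KT test has level $\alpha$ for every benchmark.

### 4.1. Consistency

Unlike the control of the level, consistency does not extend to all benchmarks.

**Theorem 6.** *Let $G$ be a benchmark and put $\alpha_0=\frac14\limsup_n\pi_n$.*

1. *If $\alpha_0=0$, the power of both tests tends to $1$, for every $\alpha\in(0,1)$ and every $F$ in $\mathcal H_1$.*
2. *If $\alpha_0>0$, there is an $F$ in $\mathcal H_1$, with bounded support, at which the power of both tests has lower limit $0$ for every $\alpha\in(0,\alpha_0)$.*

*Proof.* If $\alpha_0=0$, both critical values tend to zero, by (8) and Lemma 1. Under $\mathcal H_1$, the function $G^{-1}\circ F$ strictly violates the convexity inequality at three points where $F<1$. The same is then true of every CDF within some distance $\eta>0$ of $F$. Since $G^{-1}\circ\widetilde{\mathbb F}_n$ is convex,

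$$
\mathrm{KT}_n+\tfrac1n\ge\mathrm{KS}_n\ge\eta-\|\mathbb F_n-F\|,
$$

and part 1 follows.

For part 2, put $\eta=\frac14(G(1)-G(\frac12))$. Under $G$, Theorem 3 and the convergence $\mathbb F_n(1)\to G(1)$ give $P(\mathrm{KS}_n\ge3\eta)\ge\pi_n/4-o(1)$. Using Lemma 1, we see that for $\alpha<\alpha_0$ both critical values are at least $2\eta$ along a subsequence.

Define $F$ by $F^{-1}(u)=u+\eta(u-\frac12)_+$. Its density has a downward jump at the median, so $F\notin\mathcal F_G$. Its spacings are those of a uniform sample, multiplied by factors in $[1,1+\eta]$. These factors reduce each ratio in (4) by at most $\eta$. Hence $\mathrm{KT}_n$ exceeds its value for the uniform sample by at most $\eta$.

Now $w(u)$ is the product of $(1-u)^2$ and the decreasing function $1/m(1/(1-u))$. By part 3 of Lemma 1, the value of $\mathrm{KT}_n$ for the uniform sample is at most the value computed with benchmark $L$. The uniform distribution is IOR, so the latter value tends to zero in probability, by (6) and (8) applied to $L$. Thus, under $F$, both statistics are smaller than $2\eta$ with probability tending to one. $\square$

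For $G=L$, part 1 recovers the consistency results of Lando et al. (2024) without their standing assumption that $\int_0^\infty\overline F(x)^2dx<\infty$.

### 4.2. The least favourable distribution of KS

For the IOR hypothesis, Lando et al. (2024) proved that $\mathrm{KT}_n$ is stochastically largest at the LL(1). They noted that their argument does not apply to $\mathrm{KS}_n$. In fact, the corresponding ordering is false.

**Theorem 7.** *Let $G=L$ and $n\ge2$. Under the uniform distribution on $[1,2]$, which is IOR, $\mathrm{KS}_n\ge\frac1{n+1}$ almost surely. Under the LL(1), $P(\mathrm{KS}_n<\frac1{n+1})>0$.*

*Proof.* For a sample in $[1,2]$, the first increment $t_1=X_{(1)}$ is the largest one, so $s_1=nX_{(1)}$. Then $\widetilde{\mathbb F}_n(X_{(1)})=L(1/n)=1/(n+1)$, while $\mathbb F_n$ vanishes to the left of $X_{(1)}$. This gives the first claim.

For the second, put $\gamma_k=k-nL(\ell_k)$, with $\ell_k$ as in the proof of Lemma 1. These are continuous functions of the sample, and

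$$
n\,\mathrm{KS}_n\le\max_{1\le k\le n}\max(|\gamma_k|,|1-\gamma_k|).
$$

Since $L$ has a positive density, it suffices to find one sample with all $\gamma_k\in(\frac1{n+1},\frac n{n+1})$.

Start with a sample whose increments $t_j-t_{j-1}$ are all equal. Then $\ell_k=n\sum_{j\le k}(n-j+1)^{-2}$. Hence $\gamma_1=1/(n+1)$ and, with $r=n-k\ge1$,

$$
\frac1{r-1+\gamma_{k+1}}=\frac1{r+\gamma_k}+\frac1{r^2}.
$$

This expresses $\gamma_{k+1}$ as an increasing function of $\gamma_k>0$. The difference $\gamma_{k+1}-\gamma_k$ has the sign of $r^2-(r+\gamma_k)(r-1+\gamma_k)$, which is positive at $\gamma_k=\frac1{n+1}$ and negative at $\gamma_k=\frac23$. By induction,

$$
\frac1{n+1}<\gamma_k<\frac23\le\frac n{n+1},\qquad k=2,\dots,n.
$$

Now decrease the first spacing slightly, keeping the others fixed. The LCM is still a single chord, so $\ell_1=t_1/t_n<1/n$ and $\gamma_1>1/(n+1)$. All the other strict inequalities are preserved. $\square$

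Accordingly, for each $n\ge2$ and all levels $\alpha$ sufficiently close to one, the KS test rejects a true IOR hypothesis with probability one. Whether this test controls its size at conventional levels remains open, but this cannot be established through a stochastic ordering of the statistic.
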